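# Privacy from Data with Heterogeneous Noise: An Iterated Logarithm Law for the Last Iterate of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In the locally private stochastic gradient descent (SGD) of Song, Chaudhuri and Sarwate, each individual perturbs her own gradient, and different individuals add different amounts of noise. We ask how much privacy an individual gains from the noise of the others when only the final model is published. We assume nothing about the losses except that their gradients are bounded.

Suppose an individual and her $n$ successors use local privacy level $\epsilon$ in dimension $d$. In a joint limit of the parameters, we show that her worst-case privacy loss at level $\delta$ is
$$\frac{\epsilon^2}{2d}\Big(\log\log\frac1\delta\Big)^2 .$$
With the usual projection step, the amplification also holds for pure differential privacy, and the worst-case loss is $\frac{\epsilon^2}{2d}\log^2 n$. In both laws the leading constants of our upper and lower bounds differ only by the factor $(d+1)/(d-1)$. Individuals who add no noise are also protected if they are interleaved with the noisy ones. They can be completely exposed if the two datasets are processed one after the other.

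## 1 Introduction

Sensitive data often come from people with different privacy requirements. Song, Chaudhuri and Sarwate (2014) model this by one pass of SGD over a clean dataset and a noisy dataset, where the noise provides local differential privacy. They study what the noise costs in accuracy, and how the data order and the learning rate affect that cost.

The noise may also benefit people other than the one who adds it. The local guarantee protects an individual against the learner, who sees her gradient. Everyone else may see only the final model, which has passed through the noise of all her successors. In this paper we determine what that later noise is worth.

The answer is not clear in advance, because later gradients can magnify a difference between two runs while later noise erases it. Standard analyses prevent this by assuming that gradient steps are contractions. That assumption fails for the hinge loss, for non-convex losses such as its label-noise surrogate, and in general for clipped gradients.

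**Main results.** We assume only that gradients have norm at most one, and we take the data order to be fixed and public. We address three questions.

*Does later noise protect earlier data?* It does. An $\epsilon$-locally private individual with $n$ such successors has privacy loss
$$O\Big(\epsilon\sqrt{\frac{\log(1/\delta)}{dn}}+\frac{\epsilon^2}{d}\Big(\log\log\frac1\delta\Big)^2\Big)$$
in the final model, on any convex domain. On the ball used by Song et al., with $T$ individuals in all, she has pure differential privacy at level $O\big(\frac{\epsilon^2}{d}(\log^2n+T/n)\big)$.

*Are the squared logarithms real?* They are. We construct losses that attain both, with a leading constant that matches the upper bound as $d\to\infty$. In particular, the worst-case pure privacy loss grows with the length of the run, although each individual is used only once.

*In what order should the data be processed for privacy?* The datasets should be interleaved. This protects even individuals who add no noise, while the clean-first and noisy-first orders can both expose them.

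**Related Work.** Feldman et al. (2018) introduced privacy amplification by iteration for contractive updates, and Altschuler and Talwar (2022) extended it to arbitrarily long runs on bounded domains. Asoodeh et al. (2020) and Sordello et al. (2021) give approximate privacy bounds for Laplace noise. Kong and Ribero (2024), Chien and Li (2024) and Bravo et al. (2025) replace contractivity by curvature bounds, Hölder gradients or a modulus of continuity.

Most of these arguments shift one run onto the other and pay for each shift. For arbitrary bounded gradients, every extra step can add as much distance as the initial discrepancy, so this accounting gives no amplification. Asoodeh and Diaz (2023) allow non-convex losses, but their contraction factor is exponentially close to one when the domain is much wider than the noise of one step, as it is here. Annamalai (2024) shows that hiding the iterates need not help for non-convex losses. His construction uses batches whose total gradient dominates the noise, which is the opposite of the local regime.

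Amplification by shuffling (Erlingsson et al., 2019) needs a secret random order. Purification (Lin et al., 2025) obtains pure privacy by changing the output. We leave the algorithm unchanged.

Our main tool is a version of the gradient estimate of Hamilton (1993) that tolerates an arbitrary bounded drift. The closest idea is due to Khanin, Khmelev and Sobolevskii (2003). They showed that a bounded time-dependent potential can accelerate an action-minimizing path to a speed polylogarithmic in the time horizon, and no further. We follow them in comparing average speeds over nested time intervals and in accelerating across scales. We also use reflection coupling (Lindvall and Rogers, 1986) with a shared control, as in Conforti (2023).

## 2 The Model

Individual $t\in\{1,\dots,T\}$ holds a loss $\ell_t$ on $\mathbb R^d$, where $d\ge2$. We write $\nabla\ell_t$ for its gradient, subgradient or clipped gradient, and assume only that this is a measurable vector field with $\|\nabla \ell_t\|\le1$. Given $\lambda>0$ and a closed convex set $\mathcal W\ni0$, SGD starts at $w_1=0$ and sets
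$$w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac1{\lambda t}\big(\lambda w_t+\nabla\ell_t(w_t)+Z_t\big)\Big).$$
Song et al. take $\mathcal W=\{\|w\|\le1/\lambda\}$, which we call *the ball*. In terms of $X_t=\lambda t\,w_{t+1}$, the update is
$$X_0=0,\qquad X_t=\Pi_{\lambda t\mathcal W}\big(X_{t-1}-\nabla\ell_t(w_t)-Z_t\big).\tag{1}$$

### 2.1 Heterogeneous Noise

The vectors $Z_t$ are independent, and their laws do not depend on the data. Fix $\epsilon\in(0,1]$ and put
$$\alpha=\epsilon/2,\qquad \sigma^2=4(d+1)/\epsilon^2 .$$
Individual $t$ is *noisy* if $Z_t$ has density $\rho(z)\propto e^{-\alpha\|z\|}$. This is the $\epsilon$-locally private oracle of Song et al., and each coordinate of its noise has variance $\sigma^2$. All other individuals are *clean*. Their noise is arbitrary and may be zero.

**Definition 1.** Individual $i$ is *$(n,s)$-covered* if there are noisy individuals $t_0<\dots<t_n$ with $i\le t_0<i+s$ and $t_{k+1}-t_k\le s$ for all $k<n$.

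For example, if $i,\dots,i+n$ are all noisy, then $i$ is $(n,1)$-covered.

### 2.2 Privacy of the Final Model

**Definition 2.** The final model is *$(\epsilon',\delta)$-private for $i$* if
$$\Pr(w_{T+1}\in\mathcal A)\le e^{\epsilon'}\Pr(w'_{T+1}\in\mathcal A)+\delta$$
for all events $\mathcal A$ and all pairs of runs whose losses differ only in $\ell_i$.

Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

## 3 Later noise protects earlier data

**Theorem 1.** *Let individual $i$ be $(n,s)$-covered, with $n\ge1$.*

*(a) Let $\mathcal W$ be arbitrary and let $H=\log(1/\delta)\ge2$. The final model is $(\epsilon',\delta)$-private for $i$ with*
$$\epsilon'=C\Big(s\epsilon\sqrt{\frac H{dn}}+\frac{s^2\epsilon^2}{d}\log^2H\Big),$$
*provided that $\epsilon'\le1$.*

*(b) Let $\mathcal W$ be the ball and let $n\ge2+\log(d/\epsilon)$. The final model is $(\epsilon',0)$-private for $i$ with*
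$$\epsilon'=C\,\frac{s\epsilon^2}{d}\Big(s\log^2n+\frac Tn\Big).$$

We reduce the theorem to a gradient estimate. Let $Y_k=X_{t_k-1}-\nabla\ell_{t_k}(w_{t_k})$ be the state just before the noise $\zeta_k=-Z_{t_k}$ is added. Put $g=2s$. By (1),
$$Y_{k+1}=F_k(Y_k+\zeta_k),\qquad\|F_k(x)-F_k(y)\|\le\|x-y\|+g.\tag{2}$$
Indeed, $F_k$ consists of projections, translations by the intervening noise, and at most $s$ gradient steps. The random maps $F_k$ and the vectors $\zeta_k$ are all independent.

Fix an event $\mathcal A$ and define
$$u_k(y)=\frac\delta2+\Pr(w_{T+1}\in\mathcal A\mid Y_k=y),\qquad\phi_k=\log u_k,\qquad L_k=\operatorname{Lip}(\phi_k).$$
These functions do not depend on $\ell_i$. Each $u_k$ is the convolution of $\rho$ with a bounded nonnegative function. Apart from the trivial case $u_n\equiv0$, it is therefore positive and $C^1$, and $L_k\le\alpha$.

If two neighboring runs share their noise, then $\|Y_0-Y_0'\|\le g$. Hence
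$$\Pr(w_{T+1}\in\mathcal A)+\frac\delta2\le e^{gL_0}\Big(\Pr(w'_{T+1}\in\mathcal A)+\frac\delta2\Big).\tag{3}$$
A bound $gL_0\le\epsilon'$ for all $\mathcal A$ thus gives $(\epsilon',\delta)$-privacy whenever $\epsilon'\le1$ or $\delta=0$.

To state the estimate, write the noise as a Gaussian scale mixture, $\zeta\mid S\sim\mathcal N(0,S\,\mathrm{Id})$ (Appendix A.1). Put $\psi_k(x)=\log\mathbb E\,u_{k+1}(F_k(x))$. Let $Q_{k,y}$ be the law of $(S,\zeta)$ reweighted by the density $e^{\psi_k(y+\zeta)}/u_k(y)$.

**Theorem 2.** *Suppose that $\phi_n$ varies by at most $H$ on a fixed set containing the range of $F_{n-1}$. Suppose also that $\mathbb E_{Q_{k,y}}[1/S]\le I$ for all $y$ and all $k<n$. Put $\gamma=Ig$. Then*
$$L_0\le\Big[(2IH/n)^{1/4}+\sqrt{\gamma/2}\,(2+\log n)\Big]^2.\tag{4}$$
*If $H\ge2$, then for every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that*
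$$L_0\le(1+\eta)\frac\gamma2\log^2H+C_\eta\Big(\gamma+\sqrt{IH/n}\Big).\tag{5}$$

*Proof (sketch).* Reweight the chain by $u_n(Y_n)$. Then $\nabla\phi_k(Y_k)$ acts as an optimal control that steers it towards $\mathcal A$. If the early control were much larger than the later control, it would be cheaper to postpone some of it, even though the two paths can separate by $g$ per step. This limits the growth of the square root of the average control to $\sqrt{\gamma/2}$ per unit of logarithmic time, which gives (4). Reflection coupling removes the time scales below $1/(Ig^2)$, and those above $H/(Ig^2)$ are not needed, which gives (5). Full proofs of Theorems 1 and 2 are in Appendix A.2. ∎

## 4 The squared logarithm is exact

Suppose now that individuals $i,\dots,i+n$ are noisy and that $T=i+n$. Let $\epsilon^*$ be the least $\epsilon'$ for which the final model is $(\epsilon',\delta)$-private for $i$, whatever noise her predecessors use.

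**Theorem 3.** *Consider any sequence of parameters with $\sigma\to\infty$ in one of two settings.*

*(a) $\mathcal W=\mathbb R^d$, $\ 0<\delta\le\sigma^{-32}$ and $n\ge\sigma^2\log(1/\delta)$. Put $\Lambda=\log\log(1/\delta)$.*

*(b) $\mathcal W$ is the ball, $\delta=0$, $\ i=n$ and $\log n/\log\sigma\to\infty$. Put $\Lambda=\log n$.*

*If $\Lambda\le\sigma^{1/4}$, then*
$$(1-o(1))\,\frac{\epsilon^2\Lambda^2}{2(d+1)}\;\le\;\epsilon^*\;\le\;(1+o(1))\,\frac{\epsilon^2\Lambda^2}{2(d-1)}.$$
*The lower bound uses $C^1$ losses of a single coordinate, and predecessors, if any, who add no noise.*

*Proof (sketch).* Once the $L_k$ are known to be small, the reweighting barely changes the law of $S$. A second application of Theorem 2 then gives the upper bound. For the lower bound we choose a log-probability function first and solve for the losses afterwards. In rescaled variables, a slowly varying $\Phi$ can be realized when $|\Phi_t+\frac12\Phi_x^2|$ stays below $\Phi_x$ with some margin. We build such a function with slope nearly $\Lambda^2$ at the origin from nested solutions of Burgers' equation. The full proof is in Appendix A.3. ∎

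Some upper limit on $\Lambda$ is unavoidable, since $\epsilon^*\le\epsilon$. For Gaussian noise $\mathcal N(0,\sigma^2\mathrm{Id})$ one has $I=1/\sigma^2$ exactly, and the same proof gives $\epsilon^*=(2+o(1))\Lambda^2/\sigma^2$ in setting (a).

## 5 Privacy depends on data order

In the quadratic example of Song et al., one of the two sequential orders is always best for accuracy, and all orders tie at the learning rate $1/(\lambda t)$. Privacy breaks this tie.

Reserve $n+1$ noisy individuals for the end, and spread the others so that no $s$ consecutive individuals are clean. Every clean individual is then $(n,s)$-covered, so Theorem 1 protects her even if she adds no noise. In contrast, both sequential orders fail once the noise-free dataset has many more than $\sigma^2$ members, however large the noisy dataset is.

**Theorem 4.** *Let $\mathcal W=\mathbb R^d$, and suppose clean individuals add no noise. Suppose that $i-k,\dots,i+k$ are all clean. Then there are losses for which the sign of the first coordinate of $w_{T+1}$ reveals a bit of individual $i$, with error probability at most $3e^{-(k-1)/\sigma^2}$.*

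*Proof.* Let $\xi_t$ and $z_t$ be the first coordinates of $X_t$ and $-Z_t$. For a continuous $b_t:\mathbb R\to[-1,1]$, take
$$\ell_t(w)=-\int_0^{\langle w,e_1\rangle}b_t\big(\lambda(t-1)x\big)\,dx,\qquad\text{so that}\qquad\xi_t=\xi_{t-1}+b_t(\xi_{t-1})+z_t.\tag{6}$$
Let $c(x)$ be $x$ clipped to $[-1,1]$. Take $b_t=-c$ for $t<i$, $\ b_i=\pm1$ according to the bit, and $b_t=c$ for $t>i$.

By (8) below, $\mathbb Ee^{(\pm z_t-1)/\sigma^2}\le1$. Ville's inequality shows that the running sums of $\pm z_t-1$, taken forwards or backwards from a fixed time, ever exceed $x$ with probability at most $e^{-x/\sigma^2}$.

For $t<i$ we have $(\xi_t-1)_+\le\big((\xi_{t-1}-1)_++z_t-1\big)_+$, so $(\xi_t-1)_+$ is at most the maximum of the backward sums. The same holds for $-\xi_t$. Thus $|\xi_{i-k-1}|\le k$ except with probability $2e^{-(k-1)/\sigma^2}$.

On that event, $\xi_{i-1}=0$ and $\xi_{i+k}=\pm(k+1)$. Afterwards $\pm\xi_t$ has drift $1$ while it is at least $1$, so it ever falls below $1$ with probability at most $e^{-k/\sigma^2}$. ∎

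## 6 Conclusion

Noise added for local privacy also protects the individuals who were processed earlier, for every loss with bounded gradients. It reduces the privacy loss in the final model from $\epsilon$ to order $\epsilon^2/d$, times a squared logarithm that cannot be removed. Clean data share in this protection when they are interleaved with noisy data.

Three questions remain. For fixed $d$, we determine the leading constant only up to the factor $(d+1)/(d-1)$. We do not describe how $\epsilon^*$ saturates when $\Lambda>\sigma^{1/4}$. Finally, our lower bounds use non-convex losses, so they do not limit what is possible for the hinge loss.

## A Appendix

### A.1 Mathematical miscellany

Let $S$ have the Gamma law with shape $(d+1)/2$ and rate $\alpha^2/2$, and let $\zeta\mid S\sim\mathcal N(0,S\,\mathrm{Id})$. Then $\zeta$ has density $\rho$, because
$$\int_0^\infty x^{-1/2}e^{-\alpha^2x/2-r^2/(2x)}\,dx=\frac{\sqrt{2\pi}}{\alpha}e^{-\alpha r}.$$
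Computing $\nabla\log\rho$ both directly and from the mixture gives the first identity below. Differentiating the convolution that defines $u_k$ then gives the second:
$$\mathbb E[1/S\mid\zeta]=\alpha/\|\zeta\|,\qquad\nabla\phi_k(y)=\mathbb E_{Q_{k,y}}[\zeta/S].\tag{7}$$
A coordinate $z$ of $\zeta$ has $\mathbb Ee^{pz}=\big(1-\frac{\sigma^2p^2}{d+1}\big)^{-(d+1)/2}$. For $|p|\le1/\sigma$, therefore,
$$\log\mathbb Ee^{pz}\le\sigma^2p^2,\qquad\log\mathbb Ee^{pz}=\tfrac12\sigma^2p^2+O(\sigma^4p^4).\tag{8}$$

We also use the formula of Boué and Dupuis (1998). For a Brownian motion $B$ and a bounded measurable $\psi$,
$$\log\mathbb Ee^{\psi(x+B_\tau)}=\sup_v\,\mathbb E\Big[\psi\Big(x+B_\tau+\int_0^\tau v\Big)-\frac12\int_0^\tau\|v\|^2\Big],\tag{9}$$
where $v$ ranges over square-integrable processes that are progressively measurable for the filtration of $B$.

**Lemma 1.** *If $L_{k+1}\le K$, then for every $y$ and every integer $1\le j\le d-1$,*
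$$\mathbb E_{Q_{k,y}}[1/S]\le e^{Kg/j}\,\frac{\alpha(\alpha+K)}{d-j}.$$

*Proof.* By (2), $\psi_k(x)-\psi_k(x')\le K(\|x-x'\|+g)$. Hence $\bar\psi(x)=\inf_{x'}\{\psi_k(x')+K\|x-x'\|\}$ is $K$-Lipschitz and lies between $\psi_k-Kg$ and $\psi_k$. Let $\bar Q$ be the law obtained by reweighting with $\bar\psi$ instead of $\psi_k$. Then $Q_{k,y}\le e^{Kg}\bar Q$.

Integration by parts along each ray gives
$$(d-j)\,\mathbb E_{\bar Q}\|\zeta\|^{-j}\le(\alpha+K)\,\mathbb E_{\bar Q}\|\zeta\|^{-(j-1)}.$$
By induction, $\mathbb E_{Q_{k,y}}\|\zeta\|^{-j}\le e^{Kg}\big(\frac{\alpha+K}{d-j}\big)^j$. Now apply Jensen's inequality and (7). ∎

### A.2 Proofs from Section 3

Assume the hypotheses of Theorem 2. All $\psi_k$ and $\phi_k$ with $k<n$ then take values in one interval of length $H$. The arguments below apply equally to any subinterval of the times $0,\dots,n$.

Fix $Y_0=y$ and $1\le N\le n$. Let $Q$ be the law of the chain reweighted by $u_N(Y_N)/u_0(y)$. Under $Q$, given the past, $(S_k,\zeta_k,F_k)$ is reweighted by $u_{k+1}(Y_{k+1})/u_k(Y_k)$. In particular, $(S_k,\zeta_k)$ has conditional law $Q_{k,Y_k}$. Put
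$$p_k=\nabla\phi_k(Y_k),\qquad v_k=\big(\mathbb E_Q\|p_k\|^2\big)^{1/2}.$$

**Lemma 2.** *(i) We have $\sum_{k<N}v_k^2\le2IH$.*

*(ii) Let $Y_0'=y'$ and $Y'_{k+1}=F_k(Y'_k+a_k+\zeta_k)$, where each $a_k$ is bounded and determined by the past. If $Y'_t=Y_t$ almost surely for some fixed $t\le N$, then*
$$\phi_0(y)-\phi_0(y')\le\sum_{k<t}\mathbb E_Q\Big[\langle p_k,a_k\rangle+\frac I2\|a_k\|^2\Big].$$

*Proof.* (i) Condition on the past, and let $m_S$ be the mean of $\zeta_k$ under $Q$ given $S_k=S$. A law with mean $m$ has relative entropy at least $\|m\|^2/(2S)$ with respect to $\mathcal N(0,S\,\mathrm{Id})$. So step $k$ has relative entropy at least $\mathbb E_Q[\|m_S\|^2/(2S)]$. By (7) and Cauchy–Schwarz,
$$\|p_k\|^2\le I\,\mathbb E_Q\big[\|m_S\|^2/S\big].$$
The density of $Q$ is at most $e^H$, so its total relative entropy is at most $H$. The chain rule gives (i).

(ii) Put $\Gamma_k=\phi_k(Y_k)-\phi_k(Y_k')$. Shifting the Gaussian $\zeta_k\mid S_k$ by $a_k$ gives
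$$e^{-\Gamma_k}=\mathbb E_Q\Big[\exp\Big(-\Gamma_{k+1}-\frac{\langle a_k,\zeta_k\rangle}{S_k}-\frac{\|a_k\|^2}{2S_k}\Big)\Bigm|\text{past}\Big].$$
Apply Jensen's inequality and (7), sum over $k<t$, and use $\Gamma_t=0$. ∎

We make the chains meet by *pursuit*. From some time $j$ on, $a_k$ points from $Y_k'$ to $Y_k$ and has length $\min\{c_k,\|Y_k-Y'_k\|\}$, where $c_k\ge0$ is a budget. At each step, either the chains merge for good, or by (2) their distance increases by at most $g-c_k$. Hence $Y_t'=Y_t$ provided that
$$\sum_{j\le k<t}c_k\ge\|y-y'\|+\sum_{k<j}\|a_k\|+tg.\tag{10}$$

The next lemma is the main step.

**Lemma 3.** *For $1\le m\le N$,*
$$\frac1m\sum_{k<m}v_k\le\bar K:=\Big[(2IH/N)^{1/4}+\sqrt{\gamma/2}\,\big(2+\log(N/m)\big)\Big]^2.$$

*Proof.* **Postponing the control.** Let $t\le N$, and let $z_0\le\dots\le z_{t-1}$ be real numbers with sum $tg$. We claim that
$$\sum_{k<t}\Big(z_kv_k+\frac I2z_k^2\Big)\ge0.\tag{11}$$
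Let $j$ be the number of negative $z_k$. Start at $y'=y$. For $k<j$, take $a_k=z_kp_k/v_k$, or $a_k=0$ if $v_k=0$. The variable $\Xi=tg+\sum_{k<j}\|a_k\|$ is known at time $j$, and its $L^2(Q)$ norm is at most $\Sigma=\sum_{k\ge j}z_k$.

For $k\ge j$, pursue with budgets $c_k=z_k\Xi/\Sigma$. These satisfy (10). For every $k<t$ we have $\mathbb E_Q\|a_k\|^2\le z_k^2$ and $\mathbb E_Q\langle p_k,a_k\rangle\le z_kv_k$. Lemma 2(ii) gives (11).

**A variance bound.** Let $\tilde v_0\ge\dots\ge\tilde v_{N-1}\geq 0$ be the increments of the least concave majorant of $t\mapsto\sum_{k<t}v_k$ on $\{0,\dots,N\}$. Define
$$M_t=\frac1t\sum_{k<t}\tilde v_k,\qquad\mu_t=M_t+\frac\gamma2,\qquad W_t=\sum_{k<t}(\tilde v_k-M_t)^2.$$
Apply (11) with $z_k=(M_t+\gamma-\tilde v_k)/I$. This sequence changes only where the majorant touches the partial sums, and $z_{t-1}\ge0$. Summation by parts therefore gives $\sum_{k<t}z_kv_k\le\sum_{k<t}z_k\tilde v_k$. Completing the square in (11) yields $\sum_{k<t}\tilde v_k^2\le t(M_t+\gamma)^2$. Equivalently,
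$$0\le R_t:=\frac{W_t}{t\mu_t}\le2\gamma.$$

**Summing over scales.** The sequence $\mu_t$ is nonincreasing, and $W_{t+1}-W_t=t(t+1)(\mu_t-\mu_{t+1})^2$. So $\Delta_t=\sqrt{\mu_t}-\sqrt{\mu_{t+1}}$ satisfies
$$4t\Delta_t^2\le\frac{W_{t+1}-W_t}{(t+1)\mu_{t+1}}\le R_{t+1}-\frac t{t+1}R_t\le R_{t+1}-R_t+\frac{2\gamma}{t+1}.$$
Thus $\sum_{t=m}^{N-1}t\Delta_t^2\le\frac\gamma2\big(1+\log(N/m)\big)$. Since $\sum_{t=m}^{N-1}1/t\le1+\log(N/m)$, Cauchy–Schwarz gives
$$\sqrt{\mu_m}\le\sqrt{\mu_N}+\sqrt{\gamma/2}\,\big(1+\log(N/m)\big).$$
Finally, $\frac1m\sum_{k<m}v_k\le\mu_m$, and $M_N=\frac1N\sum_{k<N}v_k\le\sqrt{2IH/N}$ by Lemma 2(i). ∎

Call $\omega$ a *modulus* of $f$ if $\omega(0)=0$ and $f(x)-f(y)\le\omega(\|x-y\|)$ for all $x,y$. Let $R^r$ be a real Brownian motion of variance $4$ per unit time, started at $r\ge0$ and absorbed at $0$. With $U$ independent and uniform on $[0,1]$, define
$$\mathcal P\omega(r)=\mathbb E\,\omega\big(R^r_{U/I}\big).$$

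**Lemma 4.** *If $\omega$ is a modulus of $\psi_k$, then $\mathcal P\omega$ is a modulus of $\phi_k$.*

*Proof.* Let $f_\tau(x)=\log\mathbb Ee^{\psi_k(x+B_\tau)}$ and $r=\|x-y\|$, and fix $\tau'\le\tau$. Let $y+B'$ be the mirror image of $x+B$ in the hyperplane bisecting $x$ and $y$, until they meet or time $\tau'$ is reached. After that, let them move in parallel.

Then $B'$ is a Brownian motion with the same filtration as $B$. Using the same control for both in (9) gives
$$f_\tau(x)-f_\tau(y)\le\mathbb E\,\omega(R^r_{\tau'}).$$
By Jensen's inequality, $\phi_k(x)-\phi_k(y)\le\mathbb E_{Q_{k,x}}[f_S(x)-f_S(y)]$. By Markov's inequality, $Q_{k,x}(S\le\tau)\le I\tau$ for all $\tau$, so we can couple $S$ and $U$ with $S\ge U/I$. Take $\tau=S$ and $\tau'=U/I$. ∎

#### Proof of Theorem 2

Since $v_0=\|\nabla\phi_0(y)\|$, Lemma 3 with $m=1$ and $N=n$ gives (4).

For (5), fix a small $\theta\in(0,1/10]$ and put
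$$m=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac{\theta^2}{Ig^2}\Big\rfloor\Big\},\qquad N=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lceil\frac H{Ig^2}\Big\rceil\Big\},\qquad E=\gamma+\sqrt{IH/n}.$$
If $m=0$, then $n=1$ or $Ig^2>\theta^2$. In that case the horizon $\min\{n,\lceil H/(Ig^2)\rceil\}$ is at most $2H/\theta^2$, and (4) with this horizon gives (5).

Suppose $m\ge1$. Then $1\le N/m\le4H/\theta^2$ and $\sqrt{2IH/N}\le CE$, so
$$\bar K\le(1+\theta)\frac\gamma2\log^2H+C_\theta E.$$
Put $D=\sqrt{m/I}$. Then $mg\le\theta D$ and $1/D\le C_\theta E$.

Start the chains at time $m$ from two points at distance $r\le D$, and pursue for $m$ steps with budgets $r/m+g$. Lemmas 2 and 3 give
$$\phi_m(y)-\phi_m(y')\le\bar K(r+mg)+\frac{(r+mg)^2}{2D^2}\le\bar Kr+A,\qquad A=\theta\bar KD+2.$$
Subdividing longer segments shows that $\phi_m$ has modulus $K_1r+A\mathbf 1_{r>0}$, where $K_1=\bar K+A/D$.

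We now remove the jump at zero. The operator $\mathcal P$ fixes the function $r\mapsto r$. The function $\pi_j=\mathcal P^j\mathbf 1_{r>0}$ is the probability that $R^r$ survives until time $\Theta=(U_1+\dots+U_j)/I$. It is nondecreasing, and by the reflection principle and convexity,
$$\operatorname{Lip}(\pi_j)\le\mathbb E(2\pi\Theta)^{-1/2}\le\sqrt{\frac{I}{2\pi j}}\;\mathbb E\,U^{-1/2}\le\sqrt{I/j}.$$
By (2), if $\phi_{k+1}$ has a nondecreasing modulus $\omega$, then $\psi_k$ has modulus $\omega(r+g)\mathbf 1_{r>0}$. Lemma 4 and induction show that, for $1\le j\le m$, the function $\phi_{m-j}$ has modulus
$$\omega_j(r)=K_1r+(A+K_1g)\,\pi_j(r)+g\sum_{k=1}^{j-1}l_k\,\pi_{j-k}(r),\qquad l_k=\operatorname{Lip}(\omega_k).$$
Let $l^*=\max_{j\le m}l_j\sqrt{j/m}$. Using $\sum_{k=1}^{j-1}(k(j-k))^{-1/2}\le\pi$ and $g\sqrt{Im}\le\theta$, we obtain
$$l^*\le K_1+\frac{A+K_1g}{D}+\pi\theta\, l^*.$$
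Hence $L_0\le l^*\le(1+C\theta)\bar K+C_\theta E$. Choosing $\theta$ small in terms of $\eta$ proves (5). ∎

#### Proof of Theorem 1

If $s\epsilon>d$, the trivial bound $gL_0\le g\alpha=s\epsilon$ suffices. Otherwise, Lemma 1 with $K=\alpha$ and $j=\lfloor d/2\rfloor$ lets us take $I=I_0:=e^3\epsilon^2/d$.

(a) The function $\phi_n$ varies by at most $\log(1+2/\delta)\le2H$. By (5),
$$L_0\le C\Big(I_0g\log^2H+\sqrt{I_0H/n}\Big).\tag{12}$$
The claim follows from (3).

(b) On the ball, every $F_k$ takes values in $\{\|y\|\le T\}$, and $\phi_k$ varies by at most $2TL_k$ on this set. Round $n$ down to a power of two, and put
$$l_j=L_{n-2^j},\qquad b_j=I_0g(2+\log n)^2+I_0T2^{-j},\qquad y_j=\max\{1,l_j/b_j\}.$$
Apply (4) between times $n-2^{j+1}$ and $n-2^j$, with $H=2Tl_j$. This gives
$$l_{j+1}\le4\sqrt{I_0T2^{-j}l_j}+I_0g(2+\log n)^2\le5b_j\sqrt{y_j}.$$
Since $b_j\le2b_{j+1}$, we get $y_{j+1}\le10\sqrt{y_j}$, and so $y_j\le100\,y_0^{2^{-j}}$. Now $y_0\le d/\epsilon$ and $n\ge\frac12\log(d/\epsilon)$. Taking $2^j=n$ yields
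$$L_0\le CI_0\big(g\log^2n+T/n\big).\tag{13}$$
Again the claim follows from (3). ∎

### A.3 Proofs from Section 4

#### The upper bound in Theorem 3

Here $g=2$ and $\Lambda\to\infty$. Let $n'=\lfloor n/2\rfloor$. Applying (12) or (13) from each time $k\le n'$ gives
$$L_k\le K:=C\epsilon^2\Lambda^2/d.$$
Since $\sigma\le2d/\epsilon$, we have $K/\alpha=O(\Lambda^2/\sigma)=o(1)$. By Lemma 1 with $j=1$, for all times $k<n'$ we may take
$$I=(1+o(1))\frac{\epsilon^2}{4(d-1)},\qquad\gamma=2I.$$

In setting (a), apply (5) with horizon $n'$ and $H=2\log(1/\delta)$. Its last term is $O(C_\eta I)$. In setting (b), apply (4) with horizon $n'$ and $H=2TK=4nK$. The first term in the bracket is $O(\sqrt{I\Lambda})$.

In both cases $L_0\le(1+o(1))I\Lambda^2$, uniformly over losses and events. By (3), $\epsilon^*\le(2+o(1))I\Lambda^2$. ∎

#### An accelerating profile

Subscripts $t,x,y$ now denote partial derivatives. Fix $\eta\in(0,1/4)$.

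**Lemma 5.** *There is $c=c(\eta)\in(0,1)$ such that, for every $K\ge1$, some smooth $\Psi:[0,\infty)\times\mathbb R\to\mathbb R$ has the following properties.*

1. *$\Psi=0$ where $\max\{t,|y|\}\ge1$.*
2. *$(\Psi_t,\Psi_y)=(-K^2/2,\,K)$ where $\max\{t,|y|\}\le ce^{-K/2}/K$.*
3. *Everywhere, $\Psi_y\ge-\eta$ and $-2-\eta\le\Psi_t+\frac12\Psi_y^2\le\eta$.*

*Proof.* Let $q(z)=\min\{K,2\log(1/z)\}$ on $(0,1)$ and $q=0$ elsewhere. Put
$$V_0(z)=\int_{-\infty}^zq,\qquad V(t,y)=\min_z\Big\{V_0(z)+\frac{(y-z)^2}{2t}\Big\}\quad(t>0).$$
Both functions take values in $[0,2]$. If $z$ is a minimizer, call $p=(y-z)/t$ a *slope* at $(t,y)$. The function $V$ is locally Lipschitz, and its gradient is $(-p^2/2,p)$ wherever it exists.

Optimality gives $q(z^-)\le p\le q(z^+)$ and $tp^2/2\le2$. Thus $0\le p\le\min\{K,2/\sqrt t\}$, and $p=0$ unless $0\le y\le1+2\sqrt t$. So the slopes tend to zero as $t+|y|\to\infty$, uniformly in $K$.

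On the triangle $0<Kt\le y\le e^{-K/2}$, every minimizer lies in $[0,e^{-K/2}]$, where $V_0(z)=Kz$. Hence $V=Ky-K^2t/2$ on this triangle.

*Two slopes at the same point differ by at most $4$.* Let $z_1<z_2$ be minimizers, with slopes $p_1>p_2\geq 0$. Equality of their objective values says that the average $\bar q$ of $q$ on $[z_1,z_2]$ is $(p_1+p_2)/2$. This is positive, so $z_2>0$ and $p_2=q(z_2)$. We have $q(z)\le p_2+2\log(z_2/z)$ for $0<z<z_2$, and $q(z)\le p_2$ for $z\le0$. Therefore $\bar q\le p_2+2$, which gives $p_1-p_2\le4$.

Limits of minimizers are minimizers. On a compact subset of $\{t>0\}$, the slopes in any sufficiently small disc therefore lie in an interval of length $4+\eta/2$. A mollification $\tilde V$ of $V$ at a small enough radius satisfies, on that compact set,
$$\tilde V_y\ge0,\qquad\tilde V_t+\tfrac12\tilde V_y^2=-\tfrac12\operatorname{Var}(p)\in[-2-\eta,\,0].$$
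Here the variance is taken with respect to the mollifier.

Multiply $\tilde V$ by a smooth cutoff that equals $1$ on $[-R,R]^2$, vanishes outside $[-2R,2R]^2$, and has gradient $O(1/R)$. Recall that $V$ is bounded and its slopes vanish at infinity. So a large $R=R(\eta)$, independent of $K$, makes the gradient of the product small enough outside $[-R,R]^2$ for property 3.

The triangle contains the square with center $(e^{-K/2}/(4K),\,e^{-K/2}/2)$ and half-side $e^{-K/2}/(8K)$. Move this center to the origin and restrict to $t\ge0$. This involves $\tilde V$ only on a compact subset of the original half-plane. Finally, rescale by $f\mapsto f(3R\,\cdot)/(3R)$, which preserves gradients. The result has all three properties with $c=1/(48R)$. ∎

**Lemma 6.** *For all large $h$ there is a smooth $\Phi:[0,\infty)\times\mathbb R\to\mathbb R$ with the following properties, where the implied constants depend on $\eta$.*

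1. *$\Phi_x=1$ for $t\ge h$.*
2. *Everywhere, $\frac12\le\Phi_x=O(\log^2h)$ and $|\Phi_t+\frac12\Phi_x^2|\le(1-\eta)\Phi_x$.*
3. *All second derivatives tend to zero uniformly as $h\to\infty$.*
4. *$\Phi_x(0,0)\ge(1-C\eta)\log^2h$.*

*Proof.* Fix $K\ge1$ with $3K^2e^{-\eta K/2}\le c(\eta)$, and take $\Psi$ from Lemma 5. Let $\kappa=\sqrt{1-3\eta}$ and define
$$P_0=1,\qquad a_j=\kappa\sqrt{P_j},\qquad P_{j+1}=P_j+Ka_j,\qquad\tau_j=he^{-(1+\eta)Kj/2}.$$
Let $J$ be the last index with $\tau_J\ge h^\eta$, and put
$$\Phi^0(t,x)=x-\frac t2+\sum_{j<J}a_j^2\tau_j\,\Psi\Big(\frac t{\tau_j},\ \frac{x-P_jt}{a_j\tau_j}\Big).$$
Term $j$ is supported in $\mathcal R_j=\{t\le\tau_j,\ |x-P_jt|\le a_j\tau_j\}$.

Since $a_{j+1}\le2Ka_j$, on $\mathcal R_{j+1}$ we have $|x-P_jt|\le3Ka_j\tau_{j+1}$. By the choice of $K$, the set $\mathcal R_{j+1}$ lies in the region where term $j$ is affine by property 2 of Lemma 5. By induction, $x-t/2$ and the terms before $j$ have total gradient $(-P_j^2/2,P_j)$ on $\mathcal R_j$.

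Given a point, let $j<J$ be the largest index whose set $\mathcal R_j$ contains it, or $j=0$ if there is none. At that point,
$$\Phi^0_x=P_j+a_j\Psi_y\ge(1-\eta)P_j,\qquad\Phi^0_t+\tfrac12(\Phi^0_x)^2=\kappa^2P_j\big(\Psi_t+\tfrac12\Psi_y^2\big).$$
With $\beta=\kappa^2/(1-\eta)$, the second expression lies between $-(2+\eta)\beta\Phi^0_x$ and $\eta\beta\Phi^0_x$. Since $(1+\eta)\beta\le1-\eta$, the function
$$\Phi(t,x)=\Phi^0(t,\,x+\beta t)$$
satisfies $|\Phi_t+\frac12\Phi_x^2|\le(1-\eta)\Phi_x$.

Property 1 holds because $\tau_0=h$. Since $\sqrt{P_{j+1}}-\sqrt{P_j}\to K\kappa/2$, we have
$$\sqrt{P_J}\sim\kappa\,\frac{1-\eta}{1+\eta}\,\log h.$$
Together with $\Phi_x(0,0)=P_J$, this gives property 4 and the rest of property 2. Each of the $O(\log h)$ terms has second derivatives $O(P_J^2h^{-\eta})$, which gives property 3. ∎

#### The lower bound in Theorem 3(a)

Let $h=\frac1{16}\log(1/\delta)$ and $k_0=\lceil h\sigma^2\rceil\le n$. Then $h\to\infty$, $\ \log h\sim\Lambda$ and $e^{-h}\le\sigma^{-2}$.

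Give the predecessors of $i$ zero losses and no noise, and count time from $i$. By (6), we may realize any scalar chain
$$\xi_0=0,\qquad\xi_{k+1}=\xi_k+b_k(\xi_k)+z_k\qquad(0\le k\le n)$$
with continuous $b_k:\mathbb R\to[-1,1]$. The final model determines $\xi_{n+1}$. Individual $i$ chooses $b_0=+1$ or $b_0=-1$, and we write $\mathbb E_\pm$ for the two runs.

**Realizing the profile.** Put $\varphi(k,x)=\Phi(k/\sigma^2,x/\sigma^2)$. For $|b|\le1$, consider the increment and its linear part,
$$\Delta=\varphi(k+1,x+b+z)-\varphi(k,x),\qquad\Delta_0=\sigma^{-2}\big(\Phi_t+(b+z)\Phi_x\big),$$
with derivatives evaluated at $(k/\sigma^2,x/\sigma^2)$.

Since $\Lambda\le\sigma^{1/4}$, we have $\Phi_x=O(\sqrt\sigma)$ and $\Phi_t=O(\sigma)$ everywhere. So $|\Delta|$ and $|\Delta_0|$ are at most $1+|z|/(2\sigma)$ for large $\sigma$. By Lemma 6(3), $|\Delta-\Delta_0|=o(1)\,(1+z^2)/\sigma^4$. With (8), this gives $\mathbb Ee^\Delta=\mathbb Ee^{\Delta_0}+o(\sigma^{-2})$.

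Evaluate $\mathbb Ee^{\Delta_0}$ by (8), and use $\Phi_x^3=o(\sigma^2)$ and $\Phi_x\ge\frac12$. We obtain, uniformly in $k$, $x$ and $b$,
$$\sigma^2\log\mathbb Ee^{\Delta}=\Phi_t+\tfrac12\Phi_x^2+(b+o(1))\,\Phi_x.\tag{14}$$

By Lemma 6(2), this is negative at $b=-1$ and positive at $b=1$. The left side is continuous in $(x,b)$ and strictly increasing in $b$. It therefore has a unique zero, which is continuous in $x$. For $1\le k<k_0$, let $b_k(x)$ be this zero. Then $e^{\varphi(k,\xi_k)}$ is a martingale for $1\le k\le k_0$.

Now $\varphi(k_0,x)$ equals $x/\sigma^2$ plus a constant. Put $M_\pm=\mathbb E_\pm e^{\xi_{k_0}/\sigma^2}$. The martingale property and (14) at $k=0$, $x=0$ give
$$\log\frac{M_+}{M_-}=(2+o(1))\,\frac{\Phi_x(0,0)}{\sigma^2}.\tag{15}$$
Since $|b_k|\le1$, Jensen's inequality and (8) also give
$$M_\pm\ge e^{-2h},\qquad\mathbb E_\pm e^{2\xi_{k_0}/\sigma^2}\le e^{10h}.\tag{16}$$

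**Preserving the difference.** Let $f(x)=1/(1+e^{13h-x/\sigma^2})$. Then $|f''|\le f'/\sigma^2$, and so $f'(x+a)\le f'(x)e^{|a|/\sigma^2}$. By Taylor's theorem and (8), for $|b|\le1$,
$$\big|\mathbb Ef(x+b+z)-f(x)-bf'(x)\big|\le\frac{f'(x)}{2\sigma^2}\,\mathbb E\big[(b+z)^2e^{|b+z|/\sigma^2}\big]=\big(\tfrac12+o(1)\big)f'(x).$$
As before, there is a continuous $b(x)\in[-1,1]$ with $\mathbb Ef(x+b(x)+z)=f(x)$. Use it for all $k\ge k_0$. Then $\mathbb E_\pm f(\xi_{n+1})=\mathbb E_\pm f(\xi_{k_0})$.

**The test.** We use $e^y-e^{2y}\le1/(1+e^{-y})\le e^y$, together with (16) and $\delta=e^{-16h}$. These give
$$\mathbb E_+f(\xi_{n+1})-\delta\ge(1-2e^{-h})\,e^{-13h}M_+,\qquad\mathbb E_-f(\xi_{n+1})\le e^{-13h}M_-.$$
Since $0\le f\le1$, privacy implies $\mathbb E_+f\le e^{\epsilon^*}\mathbb E_-f+\delta$. By (15) and Lemma 6(4),
$$\epsilon^*\ge\log\frac{M_+}{M_-}-O(\sigma^{-2})\ge(1-C\eta-o(1))\,\frac{2\Lambda^2}{\sigma^2}.$$
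Finally, $\eta$ is arbitrary and $2/\sigma^2=\epsilon^2/(2(d+1))$. ∎

#### The lower bound in Theorem 3(b)

Use the losses just constructed for $\delta'=\exp(-n/\sigma^5)$. This value eventually meets the conditions of setting (a), and $\log\log(1/\delta')\sim\log n$.

Run the projected and unprojected algorithms with the same noise. Since $i=n$, the unprojected run satisfies
$$\|X_t\|\le t-n+1+\|Z_n+\dots+Z_t\|.$$
The projection in (1) has radius $t$. So the runs agree unless one of these partial sums has norm greater than $n-1$.

Apply Doob's inequality to each coordinate, using (8) with $p=1/(4\sigma^2\sqrt d)$. For large $\sigma$, the runs disagree with probability at most
$$2d\exp\Big(-\frac{n-1}{4d\sigma^2}+\frac{n+1}{16d\sigma^2}\Big)\le\frac{\delta'}4,$$
where we used $d\le\sigma^2$.

The projected algorithm is $(\epsilon^*,0)$-private, and $\epsilon^*\le\epsilon\le1$. The two unprojected runs therefore satisfy the privacy inequality with parameters $\epsilon^*$ and $(1+e)\delta'/4\le\delta'$. The test from part (a) now gives the claimed bound. ∎

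## References

J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.

S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

S. Asoodeh, M. Diaz and F. P. Calmon. Privacy amplification of iterative algorithms via contraction coefficients. arXiv:2001.06546, 2020.

M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability* 26, 1998.

M. Bravo, J. P. Flores-Mella and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.

E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

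G. Conforti. Coupling by reflection for controlled diffusion processes: Turnpike property and large time behavior of Hamilton–Jacobi–Bellman equations. *Annals of Applied Probability* 33, 2023.

Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.

V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry* 1, 1993.

K. Khanin, D. Khmelev and A. Sobolevskii. A blow-up phenomenon in the Hamilton–Jacobi equation in an unbounded domain. arXiv:math/0312395, 2003.

W. Kong and M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237, 2024.

Y. Lin, E. Wang, Y.-A. Ma and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

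T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability* 14, 1986.

S. Song, K. Chaudhuri and A. D. Sarwate. Learning from data with heterogeneous noise using SGD. arXiv:1412.5617, 2014.

M. Sordello, Z. Bu and J. Dong. Privacy amplification via iteration for shuffled and online PNSGD. arXiv:2106.11767, 2021.
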